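# Measuring the Effect of Nested Data Sources: The Optimal Trade-off between Depth, Rounds and Submodels

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many submodels must be trained to attribute a prediction to a hierarchy of data sources, so that the value of each source is the sum of the values of its parts. The target is the Owen–Winter value, the hierarchical form of the Shapley value. Consider a monotone utility, $N$ data points, a fixed number $d$ of levels of sources, and $r$ rounds of noisy training. In the worst case, error $\varepsilon$ takes $\varepsilon^{-B}$ submodels, up to a factor $O(\log N)$, where

$$B=3\Big/\Big(1-\max_{g_1+\dots+g_r\le d}\ \prod_{t=1}^r\frac{(g_t-1)_+}{g_t+2}\Big)$$

and the $g_t$ are nonnegative integers. The exponent is $d+2$ for precomputed submodels. It falls like $d/r^2$, and reaches its fully adaptive value $3$ exactly when $r>d/2$. The estimator needs no sparsity, and the lower bound holds even for sparse utilities.

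## 1. Introduction

Data attribution traces a model's behavior back to its training data. That data is often nested: reviews belong to users, and users to websites. An auditor who blames a website will next ask which of its users are responsible, and will expect their shares to add up to the website's.

Lin et al. (2022) measure attribution by the average marginal effect (AME) of adding a point to a random subset. They precompute submodels in an offline phase. When the utility is monotone and only $k$ points matter, they recover the Shapley value (SV) to fixed accuracy from $O(k\log N)$ submodels. They also propose a hierarchical design, in which one offline phase serves both sources and points. That design comes without a sample bound, and its effects do not add up across levels (§2.2). The classical values of Owen (1977) and Winter (1989) do add up, but their general-purpose estimators use at least $N$ evaluations.

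In this paper, we ask *what it costs to make one offline phase add up at every level, and how much of that cost a few more rounds of training can remove.* To state the answer, let $\rho(g)=(g-1)_+/(g+2)$ and

$$\Lambda(e,t)=\max\Big\{\prod_{s=1}^t\rho(g_s):\ g_s\in\mathbb Z_{\ge0},\ \sum_s g_s\le e\Big\},\qquad B(d,r)=\frac{3}{1-\Lambda(d,r)},\tag{1}$$

with $\Lambda(e,0)=1$. The cost is $\varepsilon^{-B(d,r)}$, up to a factor $O(\log N)$.

| $B(d,r)$ | $r=1$ | $r=2$ | $r=3$ | $r=4$ | $r\ge5$ |
|---|---|---|---|---|---|
| $d=1$ | 3 | 3 | 3 | 3 | 3 |
| $d=2$ | 4 | 3 | 3 | 3 | 3 |
| $d=4$ | 6 | 16/5 | 3 | 3 | 3 |
| $d=8$ | 10 | 4 | 25/8 | 256/85 | 3 |

One might expect $r$ rounds to divide the exponent by $r$, with each round handling $d/r$ levels. The gain is quadratic because the rounds also share the accuracy. Each improves it by a factor of roughly $\varepsilon^{-1/r}$, and pays only that factor per level.

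Our contributions are as follows.

- We give a randomized design and an $r$-round estimator that use $O(\varepsilon^{-B}\log N)$ submodels, for every hierarchy and every monotone utility (§3).
- We prove that the exponent is optimal for all $d$ and $r$, on every sufficiently wide hierarchy (§4).
- We show that for $k$-sparse utilities, the offline cost of small $L_2$ error $\varepsilon$ is $k^{d+1}\varepsilon^{-2}\log N$, up to logarithms of $k/\varepsilon$. We also find the offline exponent for noiseless training (§5).

## 2. Marginal Effects That Add Up

### 2.1 Notations

A utility is a function $U:2^{[N]}\to[0,1]$, with $N\ge2$. An *evaluation* of $S$ trains a submodel on $S$ and returns $Y\in[0,1]$ with mean $U(S)$, using fresh randomness. For example, $Y$ may indicate whether the submodel makes a given prediction. Evaluations are *exact* if $Y=U(S)$.

The utility is *monotone* if $S\subseteq S'$ implies $U(S)\le U(S')$. It is *$k$-sparse* if it depends on at most $k$ points. For monotone $U$, this is equivalent to having at most $k$ nonzero SVs.

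A *hierarchy of depth $d\ge1$* is a rooted tree whose leaves are the points, all at depth $d+1$. The nodes at depths $1,\dots,d$ are the *sources*. In set operations, a node stands for the points below it. The hierarchy is *$b$-wide* if every non-leaf node has at least $b+2$ children.

An *$r$-round estimator* makes at most $M$ evaluations in $r$ batches. Each batch is chosen from the estimator's random coins and the earlier answers. The offline setting is $r=1$. Guarantees hold with probability at least $2/3$. Implicit constants depend only on $d$, and we do not optimize that dependence.

### 2.2 Defining the Hierarchical Value

The design of Lin et al. switches each source on with probability $p_1$, then keeps each of its points with probability $p_2$. Suppose $U(S)=1$ when $S$ contains all $n$ points of one source, and $U(S)=0$ otherwise. For uniform $p_2$, switching that source on has average effect $1/(n+1)$. Given that it is on, each of its points has average effect $1/n$. The points together thus receive $n+1$ times the effect of their source.

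To avoid this, give each non-root node $u$ an independent time $\xi_u\sim\mathrm{Uni}(0,1)$, and order siblings by time. Let $P_u$ be the union of the earlier siblings of $u$ and the earlier siblings of its ancestors, with $P_{\rm root}=\emptyset$. Define

$$W_u=\mathbb E\,[U(P_u\cup u)-U(P_u)].\tag{2}$$

This is the Owen value when $d=1$, and the Winter value in general. The $L_\infty$ error of an estimate is its largest error at a non-root node. Its $L_2$ error is the largest Euclidean error over the nodes of one depth. Our lower bounds use only the errors at the points.

### 2.3 Connection to the Shapley Value

We use the following standard facts.

**Proposition 2.1.** *The values at depth one are the SVs of the game among the top-level sources. The values of a node's children sum to its own value. If $U$ is monotone, all values are nonnegative, and those at any one depth sum to at most $1$.*

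*Proof.* The first claim is the permutation formula for the SV. For fixed times, the marginal effects of the children of $u$ telescope to $U(P_u\cup u)-U(P_u)$, which gives the second. The third follows because $W_{\rm root}=U([N])-U(\emptyset)\le1$. ∎

In the flat setting, Lin et al. estimate any sparse AME without monotonicity. Sparse hierarchical values are not enough.

**Proposition 2.2.** *Without monotonicity, $L_\infty$ error below $1/4$ can require $\Omega(N)$ exact, adaptive evaluations, even if $d=1$ and only two nodes have nonzero value.*

*Proof.* Take $N/2$ sources of two points each, and a uniformly random point $z$ with sibling $z'$. Let $U(S)$ indicate that $z\in S$, $z'\notin S$, and every other source is wholly in or out of $S$. Then $W_z=1/2$, $W_{z'}=-1/2$, and all other values vanish. Each subset has utility $1$ for at most one choice of $z$. So $M$ evaluations identify $z$ with probability at most $(M+1)/N$. ∎

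## 3. Efficient Hierarchical Estimator

The subsets in (2) divide at most one source at each depth, so each is informative about only one branch of the tree. We divide many sources at once, and use monotonicity to bound the resulting bias.

### 3.1 A Design with Open Sources

**Sampling.** The design has a start node $v$ at depth $i$, a target depth $j>i$, and rates $\alpha_i,\dots,\alpha_{j-2}\in(0,1/2]$. There are no rates if $j=i+1$. Draw the times $\xi$, set $S=P_v$, and declare $v$ *open*. Then work downwards.

- An open node at depth $l\le j-2$ draws its own $p\sim\mathrm{Uni}(0,1)$ and forms the window $[(1-\alpha_l)p,\ (1-\alpha_l)p+\alpha_l]$. Children with times before the window are added whole to $S$. Those after it are dropped, and those inside it are opened.
- An open node at depth $j-1$ draws its own $p$ from the arcsine density $1/(\pi\sqrt{p(1-p)})$. Children with times below $p$ are added whole to $S$, and the others are dropped.

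**Featurization.** Let $\Gamma=\prod_l\alpha_l^{-1}$, and let $u$ be a descendant of $v$ at depth $j$. If the parent of $u$ is open and drew $p$, set

$$X_u=\pi\,\Gamma\,\frac{\mathbf 1\{\xi_u<p\}-p}{\sqrt{p(1-p)}}.$$

Otherwise set $X_u=0$.

A child is opened with probability $\alpha_l$ whatever $p$ is. Hence the parent of $u$ is open with probability $1/\Gamma$. Conditioning on this event constrains only the times of the nodes strictly between $v$ and $u$, and leaves the joint law of all other draws unchanged.

Define the *tilted law* by conditioning on this event and making the parent's $p$ uniform instead of arcsine. Under that law, put $R=S\setminus u$ and $\mu_u=\mathbb E[U(R\cup u)-U(R)]$.

**Proposition 3.1.** *If $Y$ is an evaluation of $S$, then $\mathbb E[X_uY]=\mu_u$ and $\mathbb E[X_u^2]=\pi^2\Gamma$.*

*Proof.* Condition on the parent being open, on its $p$, and on $R=S\setminus u$. Then $(\mathbf 1\{\xi_u<p\}-p)Y$ has mean $p(1-p)[U(R\cup u)-U(R)]$. The feature's normalization and the arcsine density together cancel the factor $p(1-p)$. The factor $\Gamma$ cancels the probability of being open. Under the same conditioning, $X_u^2$ has mean $\pi^2\Gamma^2$, which gives the second identity. ∎

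By Chebyshev's inequality and a median of independent averages, $O(\Gamma\eta^{-2}\log(1/\delta))$ evaluations estimate $\mu_u$ to within $\eta\le1$ with probability $1-\delta$. The same evaluations serve every $u$.

The bias at each level is proportional to the value of the ancestor at that level. This is what makes further rounds useful.

**Lemma 3.2.** *Let $U$ be monotone, and let $v=u_i,u_{i+1},\dots,u_j=u$ be the path to $u$. Then*

$$|\mu_u-W_u|\le4\sum_{l=i}^{j-2}\alpha_lW_{u_l}.$$

*Proof.* Work under the tilted law, and let $p_l$ be the draw at $u_l$. Let $E_l(s)$ be the union of the children of $u_l$, other than $u_{l+1}$, with times below $s$. Put

$$E_l=E_l(p_l),\qquad H_l=P_v\cup E_i\cup\dots\cup E_{l-1}.$$

Reading each $p_l$ as the time of $u_{l+1}$ shows that $H_l$ has the law of $P_{u_l}$.

For $l\le j-2$, let $E_l^-$ and $E_l^+$ be $E_l(s)$ at the left and right ends of the window. The window contains $p_l$, so $E_l^-\subseteq E_l\subseteq E_l^+$. Let $H^\pm$ be $H_j$ with each such $E_l$ replaced by $E_l^\pm$. Then $H^-\subseteq R\subseteq H^+$.

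Fix a sign and $I\in\{\emptyset,u\}$. Turn $H_j\cup I$ into $H^\pm\cup I$ by making the replacements in the order $l=j-2,\dots,i$. Just before step $l$, the set is $H_l\cup E_l\cup Z$ for some $Z\subseteq u_{l+1}$. Neither $H_l$ nor $Z$ involves $p_l$.

Condition on $H_l$, on $Z$, and on the times that define $E_l(\cdot)$. The function $F(s)=U(H_l\cup E_l(s)\cup Z)$ is nondecreasing. With $\alpha=\alpha_l$, the expected absolute change at step $l$ is at most

$$\int_0^1\big[F((1-\alpha)p+\alpha)-F((1-\alpha)p)\big]dp=\frac{\int_{1-\alpha}^1F-\int_0^\alpha F}{1-\alpha}\le2\alpha\,[F(1)-F(0)].\tag{3}$$

By monotonicity, $F(1)-F(0)\le U(H_l\cup u_l)-U(H_l)$, which has mean $W_{u_l}$.

Both $\mathbb EU(H^\pm\cup I)$ are therefore within $2\sum_l\alpha_lW_{u_l}$ of $\mathbb EU(H_j\cup I)$. So is $\mathbb EU(R\cup I)$, which lies between them. Subtract the two cases of $I$. ∎

### 3.2 Estimation in Rounds

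Set $T=\varepsilon^{-B(d,r)}$. The target accuracy at depth $j\ge1$ after round $t\ge0$ is

$$\tau_t(j)=T^{-(1-\Lambda(j-1,t))/3}.$$

Thus $\tau_0(j)=1$, and $\tau_r(j)\le\varepsilon$ for all $j\le d+1$.

> **Algorithm 1.** Start with $\widehat W=0$. For $t=1,\dots,r$:
>
> 1. Call a node $v$ at depth $i\ge1$ *heavy* if $\widehat W_v>2\tau_{t-1}(i)$, and put $\overline W_v=2\widehat W_v$. The root is heavy, with $\overline W_{\rm root}=1$.
> 2. For each depth $j$, put $\eta=\tau_t(j)$. For each heavy $v$ at depth $i<j$ with $\overline W_v>\eta$, run the design from $v$ to depth $j$ with rates
> $$\alpha_i=\frac{\eta}{8d\,\overline W_v},\qquad\alpha_l=\frac{\min\{1,\eta/\tau_{t-1}(i+1)\}}{24d}\quad(l>i).$$
> Take $O(\Gamma\eta^{-2}\log N)$ samples, enough to estimate each $\mu_u$ to within $\eta/2$ with failure probability at most $1/(3r(d+1)N)$. All these runs form one batch.
> 3. For each $u$ at each depth $j\ge1$, let $v$ be its deepest heavy proper ancestor. If $\overline W_v\le\tau_t(j)$, set $\widehat W_u=0$. Otherwise set $\widehat W_u$ to the estimate of $\mu_u$ from the run started at $v$.

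The first batch does not depend on $U$. For $r=1$, the submodels can therefore be precomputed and reused across predictions.

**Theorem 3.3.** *For every hierarchy of depth $d$, every $r\ge1$ and every $\varepsilon\in(0,1)$, there is an $r$-round estimator with $O(\varepsilon^{-B(d,r)}\log N)$ evaluations that has $L_\infty$ error at most $\varepsilon$ and $L_2$ error at most $\sqrt\varepsilon$ on every monotone utility. Its estimates add up across levels.*

*Proof.* We may assume $r\le d$, since $B(d,r)=3$ for $r\ge d$.

*Accuracy.* Suppose that every estimate of a $\mu_u$ used in step 3 succeeds, which has probability at least $2/3$. We show by induction that the error at depth $j$ after round $t$ is at most $\tau_t(j)$. This holds for $t=0$.

By the induction hypothesis, a non-root heavy node satisfies $W_v\le\overline W_v\le4W_v$. A node at depth $i$ that is not heavy has value at most $3\tau_{t-1}(i)$.

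Take $u,v$ as in step 3, with $v$ at depth $i$. If $\overline W_v\le\eta$, then $W_u\le W_v\le\eta$, so zero is accurate enough. Otherwise apply Lemma 3.2. Its sum is empty unless $i\le j-2$. In that case $u_{i+1}$ is not heavy, so $W_{u_l}\le3\tau_{t-1}(i+1)$ for all $l>i$. Each of the at most $d$ terms $\alpha_lW_{u_l}$ is then at most $\eta/(8d)$. The bias is at most $\eta/2$, which completes the induction.

*Cost.* Fix $t,i,j$, and put $g=j-1-i$ and $\tau=\tau_{t-1}(i+1)$. A run from $v$ has

$$\Gamma=O\Big(\frac{\overline W_v}{\eta}\max\{1,\tau/\eta\}^{(g-1)_+}\Big).$$

This includes the case $g=0$, because $\overline W_v>\eta$. The numbers $\overline W_v$ of the heavy nodes at depth $i$ sum to at most $4$. So these runs together cost $O(\log N)$ times

$$\eta^{-3}\max\{1,\tau/\eta\}^{(g-1)_+}=T^{\,1-\lambda+(g-1)_+(\lambda'-\lambda)_+/3},$$

where $\lambda=\Lambda(i+g,t)$ and $\lambda'=\Lambda(i,t-1)$.

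For $g\le1$ the exponent is at most $1$. For $g\ge2$, definition (1) gives $\lambda\ge\rho(g)\lambda'$. This rearranges to $(g-1)(\lambda'-\lambda)\le3\lambda$, so the exponent is again at most $1$. There are $O(1)$ triples $(t,i,j)$, and the total cost is $O(T\log N)$. We halt if this budget would be exceeded, which can happen only after a failure.

*Adding up.* By linear programming, find nonnegative weights on the points, of total at most $1$, whose sum over each non-root node $u$ is within $\varepsilon$ of $\widehat W_u$. The true values are feasible. At each depth, any solution has $L_\infty$ error at most $2\varepsilon$ and $L_1$ error at most $2$, hence squared $L_2$ error at most $4\varepsilon$. Run the whole procedure with $\varepsilon/4$. ∎

**Proposition 3.4.** *We have $B(d,1)=d+2$, and $B(d,r)=3$ exactly when $r>d/2$. In general, $d/r^2\le B(d,r)\le d/r^2+3$.*

*Proof.* The first two claims follow from (1), as $\rho$ is nondecreasing and vanishes exactly for $g\le1$. They also give the inequalities when $d<2r$. Suppose $d\ge2r$. Any admissible $g_t\ge2$ satisfy

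$$\prod_t\rho(g_t)^{-1}\ge1+\sum_t\frac3{g_t-1}\ge1+\frac{3r^2}d,$$

which gives the upper bound. Taking every $g_t=\lfloor d/r\rfloor$ gives $1-\Lambda(d,r)\le\sum_t3/(g_t+2)\le3r^2/d$, which gives the lower bound. ∎

## 4. A Matching Lower Bound

We build utilities with $r$ nested stages. To see inside a stage, a subset must divide the sources along one hidden path and none of their siblings. Deeper stages have weaker signals, and we show that an estimator with a small budget falls behind in every round.

### 4.1 Hard Utilities

**Core and probes.** Fix a $b$-wide hierarchy, positive integers $g_1,\dots,g_r$ with sum $d$, integers $1\le m_t\le b$, and an amplitude $a\in(0,1]$. Put $D_t=g_1+\dots+g_t$ and $k_t=m_1\cdots m_t$, with $D_0=0$ and $k_0=1$.

The root is a *core* node. For each core node with depth in $[D_{t-1},D_t)$, declare $m_t$ of its children core. Core nodes at depth $D_t$ have *stage $t$*. For each non-root core node, choose two non-core children and one point in each. These two points are its *probes*. For each stage-$r$ node, choose $b$ further children as its *candidates*.

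A subset *splits* a core node if it contains exactly one of that node's probes. For a core node $c$ strictly below a core node $v$, consider the path from $v$ to $c$, excluding $v$. Let $G_{v,c}(S)$ indicate that $S$ splits every node of this path and none of their core siblings. For fixed $v$ and $S$, at most one $c$ at each depth has $G_{v,c}(S)=1$.

We say that $S$ *selects* $c$ if $G_{{\rm root},c}(S)=1$. It then also selects the non-root ancestors of $c$.

**Hidden variables.** Draw the following independently and uniformly:

- for each $1\le t\le r$ and each stage-$(t-1)$ node $v$, a core node $h(v)$ at depth $D_t-1$ in the subtree of $v$ (so $h(v)=v$ if $g_t=1$);
- for each stage-$r$ node $c$, a candidate $z(c)$.

The root is *live*. If $v$ is live and has stage less than $r$, the core children of $h(v)$ are live. There are $k_t$ live nodes of stage $t$.

For $v$ of stage $t-1$, let $A(v)$ consist of the probes of all core children of the nodes on the path from $v$ to $h(v)$, inclusive. Thus $|A(v)|=2g_tm_t$. Define $f_c(S)=a\,\mathbf 1\{z(c)\in S\}$ at stage $r$, and recursively

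$$f_v(S)=\frac{|S\cap A(v)|+\sum_{c}G_{v,c}(S)f_c(S)}{2g_tm_t+1},\tag{4}$$

where $c$ ranges over the core children of $h(v)$. The utility is $U=\frac14+\frac12f_{\rm root}$, and evaluations are Bernoulli.

Put $w_t=\frac12\prod_{s\le t}(2g_sm_s+1)^{-1}$. For $t\ge1$ we have $3^{-d}/(2k_t)\le w_t\le1/(4k_t)$. If $c$ is live of stage $t\ge1$, unrolling (4) gives

$$U=U^c+w_t\,G_{{\rm root},c}\,f_c,\tag{5}$$

where $U^c\in[\frac14,\frac34]$ is obtained by replacing $f_c$ with zero. The function $U^c$ does not depend on the hidden variables *inside* $c$, meaning those attached to $c$ or its descendants.

**Lemma 4.1.** *The utility $U$ is monotone and $(2d+1)k_r$-sparse. If $c$ is live of stage $r$, then $z(c)$ has value $\theta=3^{-d}aw_r$, and the other candidates of $c$ have value zero.*

*Proof.* At most one gate in (4) is nonzero, so by induction the sum lies in $[0,1]$, as does $f_v$. Adding a point of $A(v)$ raises the first term by $1$, so it cannot lower $f_v$. Adding any other point leaves the first term and the gates unchanged. Monotonicity follows by induction. The utility involves at most $k_r+\sum_t2g_tk_t\le(2d+1)k_r$ points.

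By (5), the other candidates of $c$ never matter, and $W_{z(c)}=aw_r\Pr[P_{z(c)}\text{ selects }c]$. The set $P_{z(c)}$ splits no sibling of an ancestor of $z(c)$. It splits an ancestor exactly when the next node on the path arrives between the two children that carry that ancestor's probes. These $d$ events are independent, and each has probability $1/3$. ∎

### 4.2 Eliminating Rounds

Let $n_s(c)$ be the number of evaluations in the first $s$ batches whose subsets select $c$. Put $a_t=1$ for $t<r$, and $a_r=a$.

**Lemma 4.2.** *Let $c$ have stage $t\ge1$, and fix hidden variables outside $c$ that make it live. Let $\mathbb P$ be the law of the experiment, and $\mathbb Q$ its law when evaluations come from $U^c$. Let $\mathcal F$ be an event determined by the hidden variables, the estimator's coins, independent auxiliary randomness, and the answers to the first $s$ batches. Then*

$$\mathbb P\big(\mathcal F,\ n_s(c)\le K\big)\le\sqrt{\mathbb Q(\mathcal F)}\ \exp(3a_t^2w_t^2K).$$

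*Proof.* Reveal the answers one at a time, with all the other randomness known. Under $\mathbb Q$, the likelihood ratio of an answer at $S$ has conditional second moment

$$1+\frac{(U(S)-U^c(S))^2}{U^c(S)(1-U^c(S))}\le1+6a_t^2w_t^2\,\mathbf 1\{S\text{ selects }c\}.$$

So the squared likelihood ratio, discounted by $e^{-6a_t^2w_t^2}$ for each selecting subset, is a supermartingale. At the end of batch $s$, the ratio $\mathcal L$ therefore satisfies

$$\mathbb E_{\mathbb Q}[\mathcal L^2\mathbf 1\{n_s(c)\le K\}]\le e^{6a_t^2w_t^2K}.$$

Apply the Cauchy–Schwarz inequality. ∎

**Proposition 4.3.** *Let $b\ge2^{16}$ and $\gamma=1/(60r)$. Put $K_t=k_t^2$ for $t<r$, and $K_r=k_r^2a^{-2}\ln b$. Suppose that*

$$M\le\gamma^3\,k_{t-1}m_t^{g_t}K_t\qquad\text{for every }t\le r.\tag{6}$$

*Then no $r$-round estimator guarantees $L_\infty$ error below $\theta/2$, or $L_2$ error below $\theta\sqrt{k_r}/2$, on all the utilities above. For the construction with $d=r=1$, this holds for estimators with any number of rounds.*

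*Proof.* Draw indices $J_t$ uniformly from $[m_t]$, independently of everything else. Let $V_0$ be the root, and let $V_t$ be the $J_t$-th core child of $h(V_{t-1})$. Given the hidden variables and the estimator's whole run, $V_t$ is uniform among the $k_t$ live nodes of stage $t$. We bound the probability of $\mathcal E_t=\{n_t(V_t)>K_t\}$.

*First round.* The node $V_1$ is uniform over all $m_1^{g_1}$ nodes of stage one, and is independent of the subsets in the first batch. Each subset selects at most one of these nodes. Markov's inequality and (6) give $\Pr[\mathcal E_1]\le\gamma^3$.

*Later rounds.* Let $t\ge2$ and $L=M/(\gamma k_{t-1})$. Since $V_{t-1}$ is uniform among the live nodes of its stage, $\Pr[n_t(V_{t-1})>L]\le\gamma$.

Now condition on $V_{t-1}=c$ and on the hidden variables outside $c$. This leaves the law of $J_t$ and of the variables inside $c$ unchanged. Consider

$$\mathcal F=\{n_t(c)\le L,\ n_t(V_t)>K_t\}.$$

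This event depends on the answers only through the first $t-1$ batches.

Under $\mathbb Q$, the run is independent of $h(c)$ and $J_t$. Given the run, $V_t$ is then uniform over all $m_t^{g_t}$ stage-$t$ descendants of $c$, whose counts sum to at most $n_t(c)$. Hence

$$\mathbb Q(\mathcal F)\le\frac{L}{m_t^{g_t}K_t}\le\gamma^2.$$

Lemma 4.2 gives $\mathbb P(\mathcal F,\ n_{t-1}(c)\le K_{t-1})\le\gamma e^{3/16}\le2\gamma$. Removing the conditioning, we get $\Pr[\mathcal E_t]\le\Pr[\mathcal E_{t-1}]+3\gamma$. Therefore $\Pr[\mathcal E_r]\le1/20$.

*The final guess.* For each stage-$r$ node $c$, guess $z(c)$ to be a candidate with the largest estimate. Condition on $V_r=c$ and on the variables outside $c$. Under $\mathbb Q$, the guess is right with probability $1/b$. By Lemma 4.2, the probability that it is right while $n_r(c)\le K_r$ is at most $b^{-1/2+3/16}\le1/32$. So the expected fraction of live stage-$r$ nodes guessed correctly is at most $1/20+1/32<1/10$.

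An $L_\infty$ error below $\theta/2$ makes all these guesses right. Each wrong guess contributes at least $\theta^2/2$ to the squared $L_2$ error, so an $L_2$ error below $\theta\sqrt{k_r}/2$ makes at least half of them right. Either guarantee would give an expected fraction of at least $1/3$, a contradiction.

When $d=r=1$, the node $V_1$ depends only on $J_1$, so it is independent of the whole run. The first-round bound and the final guess then apply with the count taken over all batches. ∎

**Theorem 4.4.** *There is $\varepsilon_0=\varepsilon_0(d)>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, and take any $b$-wide hierarchy of depth $d$ with $b\ge1/\varepsilon$. Suppose an $r$-round estimator has $L_\infty$ error at most $\varepsilon$, or $L_2$ error at most $\sqrt\varepsilon$, on every monotone $(1/\varepsilon)$-sparse utility with Bernoulli evaluations. Then*

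$$M=\Omega(\varepsilon^{-B(d,r)}).$$

*If $r=1$ or $r>d/2$, then $M=\Omega(\varepsilon^{-B(d,r)}\log b)$.*

*Proof.* Take $a=1$ and $\kappa=c_1/\varepsilon$, for a small constant $c_1=c_1(d)$. Let $\varepsilon_0\le\min\{c_1,2^{-16}\}$.

Suppose first that $d\ge2r$. Choose $g_t\ge2$ with sum $d$ that attain $\Lambda(d,r)$. Put

$$\lambda_t=\prod_{s\le t}\rho(g_s),\qquad T=\kappa^{B(d,r)},\qquad m_t=\big\lceil T^{(\lambda_{t-1}-\lambda_t)/3}\big\rceil.$$

Then $k_t\ge T^{(1-\lambda_t)/3}$ and $k_r\le2^r\kappa$. Since $(g_t-1)(\lambda_{t-1}-\lambda_t)=3\lambda_t$, we also have $m_t^{g_t-1}\ge T^{\lambda_t}$. Therefore

$$k_{t-1}m_t^{g_t}k_t^2=k_t^3\,m_t^{g_t-1}\ge T.$$

So (6) holds whenever $M\le\gamma^3T$. For $r=1$, it holds whenever $M\le\gamma^3T\ln b$.

Moreover, $\theta\ge9^{-d}/(2k_r)$. For small $c_1$ this gives $\theta/2>\varepsilon$ and $k_r\theta^2/4>\varepsilon$. We also have $(2d+1)k_r\le1/\varepsilon\le b$, so the utilities fit in the hierarchy and are sparse enough. Proposition 4.3 applies.

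If $d<2r$, use only the points below one node of depth $d-1$. Their values are the same as in the depth-one hierarchy rooted at that node. Apply the last claim of Proposition 4.3 there, with $m_1=\lceil\kappa\rceil$, to get $M=\Omega(\kappa^3\log b)$. ∎

On the complete $(b+2)$-ary hierarchy, $\log b=\Theta(\log N)$. There, Theorems 3.3 and 4.4 match up to constants for $r=1$ and for $r>d/2$. In the two-level setting of Lin et al., the cost is thus $\Theta(\varepsilon^{-3}\log N)$, and adaptivity does not help. For $1<r\le d/2$, a factor $\log N$ separates our bounds.

## 5. Extensions

### 5.1 Sparse Utilities

If far fewer than $1/\varepsilon$ points matter, each level costs a factor $k$ offline, in place of $1/\varepsilon$. The estimator runs the design at several rates and extrapolates to rate zero. In this section we decrease $\varepsilon_0(d)$ if necessary.

**Theorem 5.1.** *For $k$-sparse utilities, monotone or not, an offline estimator attains $L_\infty$ error $\varepsilon$ and $L_2$ error $\varepsilon\sqrt k$ with*

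$$O\big(k^d\varepsilon^{-2}\log^{d+1}(2/\varepsilon)\log N\big)$$

*evaluations. Suppose $2d+1\le k\le\varepsilon_0/\varepsilon$, and the hierarchy is $b$-wide with $b\ge\max\{k,2^{16}\}$. Then either guarantee requires $\Omega(k^d\varepsilon^{-2}\log b)$ offline evaluations, even for monotone utilities.*

The proof is in Appendix A. Rescaling $\varepsilon$ gives the $L_2$ rate $k^{d+1}\varepsilon^{-2}\log N$ quoted in §1, the hierarchical counterpart of the $k\log N$ rate of Lin et al.

### 5.2 Exact Evaluations

Without training noise, similar subsets have similar outcomes, which the design can exploit. Offline, this lowers the exponent by exactly one.

**Theorem 5.2.** *Consider monotone utilities, exact evaluations, and $L_\infty$ error $\varepsilon$.*

1. *Offline, $O(\varepsilon^{-(d+1)}\log N)$ evaluations suffice for $d\ge2$, and $O(\varepsilon^{-2}\log^2(2/\varepsilon)\log N)$ suffice for $d=1$.*
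2. *For $\varepsilon\le\varepsilon_0$ and any $b$-wide hierarchy with $b\ge1/\varepsilon$, offline estimators need $\Omega(\varepsilon^{-(d+1)}\log b)$ evaluations.*
3. *Under the same conditions, estimators with $r\le d$ rounds need $\Omega(\varepsilon^{-\lfloor d/r\rfloor/r})$ evaluations.*

The proof is in Appendix B. Together with Theorem 3.3, part 3 shows that the exponent is still $d/r^2+O(1)$ without noise. We do not determine its exact value for $r\ge2$.

## 6. Related Work

The closest work is Lin et al. (2022). The offline phase, the assumptions, and the idea of serving several levels from one nested design come from that paper. Jia et al. (2019) earlier used monotonicity and sparsity for the flat SV. For general bounded utilities, Li, Yu and Low (2026) estimate the flat SV to $L_2$ error $\varepsilon$ with $O(N/\varepsilon^2)$ evaluations.

The target (2) is due to Owen (1977) and Winter (1989), and Owen and Winter (1992) express the two-level case through inclusion probabilities. Sampling estimators for the Owen value average marginal contributions player by player (Saavedra-Nieves et al., 2018; Saavedra-Nieves, 2023; Kotsiopoulos et al., 2023). They need no monotonicity, but their cost is at least linear in $N$. Exact algorithms exploit small branching factors to run in time polynomial in $N$ (Besner, 2020; Zhou et al., 2026). The h-Shap method of Teneggi et al. (2022) has logarithmic cost per relevant leaf. It descends the tree adaptively with exact evaluations, and its guarantee concerns the flat SV of OR-type games. We know of no earlier offline estimator of (2) with logarithmic dependence on $N$, and of no earlier trade-off between depth and rounds for it.

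Several of our tools are borrowed. The arcsine law and the last-level feature come from fingerprinting codes (Tardos, 2008; Škorić et al., 2008). The corresponding distribution of subset sizes is used for the SV by Li and Yu (2024) and by Li, Yu and Low (2026). Nested hidden pointers are a standard route to round lower bounds (Nisan and Wigderson, 1993), and Chen et al. (2025) use multilevel monotone functions for round lower bounds in property testing. Balancing accuracy across batches is familiar from batched bandits (Perchet et al., 2016). The appendices use Richardson extrapolation and multilevel Monte Carlo (Giles, 2008).

## Appendix A. Proof of Theorem 5.1

In both appendices, we treat each target depth separately, start the design at the root, and set all rates to a common value $\alpha$. We write $\mu_u(\alpha)$ for the resulting mean. Note that $\Gamma\le\alpha^{-d}$.

**Upper bound.** Given $p$, a window opens a child with probability $\alpha$. A child that is not opened is included with conditional probability $p$. We can therefore generate the tilted law from independent Bernoulli$(\alpha)$ opening coins for the sources off the path to $u$, together with randomness that does not involve $\alpha$.

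Only the coins of the at most $dk$ sources that contain a relevant point matter. Hence $\mu_u(\alpha)=\Phi(\alpha,\dots,\alpha)$, where $\Phi$ is multilinear in at most $dk$ variables and $|\Phi|\le1$ on the unit cube. If no source off the path is opened, then $R$ has the law of $P_u$. So $\Phi(0)=W_u$.

A mixed derivative of $\Phi$ of order $q$ is at most $2^q$ in absolute value on the cube. It follows that $|\mu_u^{(q)}|\le(2dk)^q$. Set

$$q=\min\{\lceil\log_2(2/\varepsilon)\rceil,\ dk+1\},\qquad\beta=\frac1{4dkq}.$$

Interpolate $\mu_u$ at the rates $s^2\beta\le1/2$, for $s=1,\dots,q$, and evaluate the interpolant at zero. The result is exact if $q=dk+1$. Otherwise its error is at most

$$\frac{(2dk)^q}{q!}\,\beta^q(q!)^2\le2^{-q}\le\varepsilon/2.$$

The Lagrange weights satisfy

$$|\ell_s|=\prod_{s'\ne s}\frac{s'^2}{|s'^2-s^2|}=\frac{2(q!)^2}{(q-s)!\,(q+s)!}\le2.$$

Draw one independent sample of $X_uY$ at each rate, and combine the samples with these weights. This costs $q$ evaluations and has variance at most $4\pi^2\sum_s(s^2\beta)^{-d}=O((kq)^d)$. A median of averages gives $L_\infty$ error $\varepsilon$ with $O(q(kq)^d\varepsilon^{-2}\log N)$ evaluations.

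At most $k$ values at each depth are nonzero. Setting estimates of magnitude at most $\varepsilon$ to zero leaves $L_\infty$ error at most $2\varepsilon$ and $L_2$ error at most $2\varepsilon\sqrt k$. Replace $\varepsilon$ by $\varepsilon/2$.

**Lower bound.** Apply Proposition 4.3 with $r=1$ and $m_1=\lfloor k/(2d+1)\rfloor$. Choose $a$ so that $\theta=3\varepsilon\sqrt{k/m_1}$. Then $a=\Theta(k\varepsilon)$, which is at most $1$ when $\varepsilon_0$ is small. The two error thresholds in the proposition exceed $\varepsilon$ and $\varepsilon\sqrt k$, respectively. Finally, $m_1^dK_1=\Theta(k^d\varepsilon^{-2}\log b)$. ∎

## Appendix B. Proof of Theorem 5.2

**Part 1.** Generate subsets $S$ and $S'$ at rates $\alpha$ and $\alpha/2$, using the same times and the same draws $p$. Let $X'_u$ be the feature at rate $\alpha/2$. The windows are nested, so a node that is open for $S'$ is open for $S$.

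Conditioning on the parent of $u$ being open for $S'$ constrains only the times of the proper ancestors of $u$. The proof of Proposition 3.1 therefore shows that

$$\Delta=X'_u\,(U(S')-U(S))$$

has mean $\mu_u(\alpha/2)-\mu_u(\alpha)$.

Condition further on the parent's $p$ and its children's times. This fixes $X'_u$ and $I=S\cap u$. Both $S$ and $S'$ lie between the sets $H^-\cup I$ and $H^+\cup I$ of Lemma 3.2 at rate $\alpha$. By (3), with $F(1)-F(0)\le1$, the conditional mean of $|U(S')-U(S)|$ is at most $4d\alpha$. This difference is at most $1$, so

$$\mathbb E\Delta^2\le4d\alpha\,\mathbb E[(X'_u)^2]=O(\alpha^{1-d}).$$

Let $s^*=\lceil\log_2(8d/\varepsilon)\rceil$. By Lemma 3.2, $\mu_u(2^{-s^*})$ is within $\varepsilon/2$ of $W_u$. Write it as $\mu_u(1/2)$ plus successive differences. The $s$-th of these $s^*$ terms has an unbiased estimator of variance $O(2^{s(d-1)})$ that uses at most two evaluations.

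Put $\sigma=\sum_{s=1}^{s^*}2^{s(d-1)/2}$. Average $O(\varepsilon^{-2}\sigma2^{s(d-1)/2})$ independent copies for the $s$-th term. With a large enough constant, the sum of the averages has variance at most $\varepsilon^2/16$, and it costs $O(\varepsilon^{-2}\sigma^2)$ evaluations. Take the median of $O(\log N)$ repetitions. The claim follows, since $\sigma^2=O(\varepsilon^{1-d})$ for $d\ge2$, and $\sigma=s^*$ for $d=1$.

**Part 2.** Use the one-stage construction with $a=1$ and a large $m=m_1$, and put $A=A({\rm root})$. Independently draw $\nu$ uniformly from the integers within $m/8$ of $dm/2$. Replace the utility by

$$U(S)=\mathbf 1\Big\{|S\cap A|+\sum_{c}G_{{\rm root},c}(S)\,\mathbf 1\{z(c)\in S\}\ \ge\ d+2\nu+1\Big\},$$

where $c$ ranges over the live stage-one nodes. This thresholds a monotone function, so it is monotone. Call $S$ *informative for $c$* if it selects $c$ and $|S\cap A|=d+2\nu$. The choice of $z(c)$ affects only informative subsets, and $W_{z(c)}$ is the probability that $P_{z(c)}$ is informative. The other candidates of $c$ have value zero.

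Let $e_l$ count the earlier core siblings of the depth-$l$ ancestor of $z(c)$. When $P_{z(c)}$ selects $c$, it contains $d+2\sum_le_l$ points of $A$. For $2\le l\le d$, the probability that $e_l=x$ and the depth-$(l-1)$ ancestor is split equals

$$\frac{2(x+1)(m-x)}{m(m+1)(m+2)}.$$

Different sibling groups are ordered independently, and $c$ itself is split with probability $1/3$. So with probability $\Omega(1)$, the set selects $c$ and $|e_l-m/2|\le m/(8d)$ for all $l\ge2$.

On this event, $\nu-\sum_{l\ge2}e_l$ is within $m/4$ of $m/2$. The count $e_1$ is uniform on $\{0,\dots,m-1\}$ and independent of the deeper orders, so it equals this number with probability $1/m$. Hence $W_{z(c)}=\Omega(1/m)$ for every $\nu$. For a suitable $m=\Theta(1/\varepsilon)$ with $m\le b$, error at most $\varepsilon$ identifies $z(c)$.

Take $V_1$ as in Proposition 4.3, and let $n$ count the offline subsets that are informative for it. A fixed subset selects $V_1$ with probability at most $m^{-d}$, and $\nu$ has at least $m/8$ possible values. So $\mathbb En\le8M/m^{d+1}$.

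Given $V_1$, the estimator's coins, $\nu$, and all hidden variables other than $z(V_1)$, the answers take at most $2^n$ values. The estimator therefore identifies $z(V_1)$ with conditional probability at most $2^n/b$. If $M\le m^{d+1}\log_2b/160$, then $n\le\frac12\log_2b$ with probability at least $9/10$. The success probability is then at most $1/10+b^{-1/2}<2/3$.

**Part 3.** Use the utilities of §4.1 with $a=1$ and exact evaluations. The runs on $U$ and $U^c$ coincide until a subset selects $c$. In place of Lemma 4.2, we therefore have

$$\mathbb P(\mathcal F,\ n_s(c)=0)\le\mathbb Q(\mathcal F).$$

Repeat the proof of Proposition 4.3 with this inequality and with every $K_t=1/2$. Its conclusion then holds whenever $M\le\frac12\gamma^3\min_tm_t^{g_t}$. Choose $g_t\ge\lfloor d/r\rfloor$ with sum $d$, and $m_t=\lceil\kappa^{1/r}\rceil$ with $\kappa=c_1/\varepsilon$. As in Theorem 4.4, $k_r\le2^r\kappa$ and $\theta/2>\varepsilon$ for small $c_1$. Hence $M=\Omega(\varepsilon^{-\lfloor d/r\rfloor/r})$. ∎
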